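# Positive Definite Alignment Kernels beyond Transitivity

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Shin proved that the alignment kernel of an edit distance is positive definite if its label kernel is positive definite and its traces are transitive. This paper gives a necessary and sufficient condition for each fixed cost function and parameter. Every system of traces has a *critical constant* $c^*$. For strings and ordered trees, and for arbitrary graphs with label kernels of infinite positive rank, the alignment kernel is positive definite exactly when the rescaled label kernel minus $c^*$ is. Transitivity is the special case $c^*\le 0$. We compute $c^*$ for two classical non-transitive systems. For the less-constrained tree distance, the one distance in Shin's survey that his theorem does not cover, $c^*=2/(1-\xi)$ on trees of degree at most $\Delta$, where $\xi$ is the largest critical point of the Legendre polynomial $P_{\Delta-1}$. For string alignments that never place an insertion next to a deletion, $c^*=(11+5\sqrt5)/2$. We also show that $c^*<51$ for every nonnegative symmetric gap penalty.

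**key words:** edit distance, alignment kernel, positive definiteness, transitivity, tree alignment

## 1. Introduction

By a theorem of Schoenberg ([1]), $e^{-\lambda d}$ is positive definite for all $\lambda>0$ exactly when $d$ is negative definite. Edit distances generally lack this property ([2], [3]). One remedy is to sum $e^{-\lambda\cdot\mathrm{cost}}$ over all alignments instead of keeping only the cheapest. Shin defined such *alignment kernels* $K^\lambda$ for an abstract model of edit distance with cost function $\gamma$, and proved the following.

**Theorem 1** ([3, Theorem 4]): If $e^{-\lambda\gamma}$ is positive definite on the non-null labels and the traces are transitive, then $K^\lambda$ is positive definite.

The transitivity condition comes from the mapping kernel theorem of Shin and Kuboyama ([4]), and it remains the criterion in later extensions ([5], [6]). In [4] it is also shown to be necessary when positive definiteness is demanded for *every* positive definite kernel on the matched parts. This does not decide what happens for a given cost function.

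For strings, the known positive definite kernels with affine gaps ([7]–[9]) use gap weights that factor into one term for each string. An exact criterion is known for the time warping kernel, whose alignments are not one-to-one: Cuturi et al. gave a sufficient condition ([10]), and Tanaka proved its necessity, as reported in [11].

Some standard notions of alignment are not transitive. For example, the recursions of [12] and [13, Sect. 2.4] do not allow an insertion next to a deletion. They allow the first two alignments below, but not their composition, which is the third.

$$
\begin{matrix}c&a&t\\c&\bullet&t\end{matrix}\qquad\qquad
\begin{matrix}c&\bullet&t\\c&o&t\end{matrix}\qquad\qquad
\begin{matrix}c&a&\bullet&t\\c&\bullet&o&t\end{matrix}
$$

Another example is the alignment of trees of Jiang, Wang and Zhang ([14]), that is, the less-constrained distance ([15]). Its kernel was set aside in [3] as not positive definite.

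The first contribution of this paper is an exact criterion that contains Theorem 1 (Theorem 3). We subtract a constant $c$ from the label kernel and absorb it into the weights of the traces. The new weights can be positive definite even when the original ones are not. The least $c$ for which this happens is the critical constant.

The second contribution is to determine this constant for both examples (Theorems 4 and 5). The resulting thresholds do not depend on the length of the strings or, for a given degree, on the size of the trees.

The computations use three classical ideas: the factorization of Lindström and Wilf ([16], [17]) applied with Shearer's measure ([18]), the induction of Golod and Shafarevich ([19]), and Calabi's analytic continuation of positivity ([20]). We prove the versions that we need.

## 2. Notations

As in [3], a symmetric kernel or matrix is called *positive definite* if all of its finite Gram matrices are positive semidefinite. Sums, products and pointwise limits preserve this property. Moreover, if $L$ is positive definite and each $x$ is assigned a finite real linear combination $\theta(x)$ of arguments of $L$, then the bilinear extension $L(\theta(x),\theta(y))$ is positive definite. We use these facts without further comment.

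Let $\Sigma$ be a nonempty alphabet and let $\bullet\notin\Sigma$ be the null label. A *cost function* is a symmetric real function $\gamma$ on $(\Sigma\cup\{\bullet\})^2$. It is *separating* if $\gamma(a,a)=\gamma(b,b)=0<\gamma(a,b)$ for some $a,b\in\Sigma$.

We fix a set of *shapes*, such as unlabeled strings, trees or graphs. Each shape $X$ has a finite set of *sites*, also written $X$, and at least one shape has a site. The sites are the vertices, together with the edges when edges carry labels. An *object* $x$ is a shape $X$ with a labeling $(x_v)_{v\in X}\in\Sigma^X$. Our kernels are defined on the set $\mathcal W$ of all objects.

A partial injection $\tau$ from $X$ to $Y$ is regarded as a set of $|\tau|$ matched pairs. Its cost for objects $x,y$ is

$$
\gamma(\tau)=\sum_{(v,v')\in\tau}\gamma(x_v,y_{v'})+\sum_{v\notin\operatorname{Dom}\tau}\gamma(x_v,\bullet)+\sum_{v'\notin\operatorname{Im}\tau}\gamma(\bullet,y_{v'}).
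$$

We write $[n]=\{1,\dots,n\}$, and $\mathbf 1[\cdot]$ denotes an indicator.

## 3. Critical Constants

This section attaches a number $c^*(w)$ to each system of traces $w$. The number does not depend on labels or costs.

### 3.1 Traces and Transitivity – Known Definitions

A *trace system* $w$ assigns a weight $w_{XY}(\tau)\ge0$ to every partial injection $\tau$ from $X$ to $Y$, with

$$
w_{YX}(\tau^{-1})=w_{XY}(\tau),\qquad w_{XX}(\mathrm{id}_X)>0.
$$

We omit the subscripts when they are clear. A *trace* is a partial injection of positive weight.

The system is *unweighted* if all weights are $0$ or $1$, which is the setting of [3]. An unweighted system is *transitive* if $\tau'\circ\tau$ is a trace whenever $\tau$ from $X$ to $Y$ and $\tau'$ from $Y$ to $Z$ are traces with $\operatorname{Im}\tau=\operatorname{Dom}\tau'$.

A system is *ordered* if the sites of each shape can be linearly ordered so that all traces are increasing. The following systems are ordered; for trees, use the preorder.

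- **Levenshtein:** The shapes are the strings of length $0,1,2,\dots$, and the traces are all increasing partial injections.
- **Tai:** The shapes are rooted ordered trees. The traces are the partial injections that preserve the ancestor order and the left-to-right order in both directions.
- **Less-constrained:** The traces are the Tai traces without a twist. A *twist* consists of three pairwise incomparable matched vertices, listed from left to right, with the following property. In one tree, some vertex is an ancestor of the first two but not of the third. In the other tree, some vertex is an ancestor of the last two but not of the first.
- **Gap rules:** Let $G_{ij}=G_{ji}\ge0$ for $i,j\ge0$, with $G_{00}=1$. An increasing partial injection of size $m$ between strings leaves $m+1$ gaps, possibly empty, counting the two ends. A gap with $i$ deleted and $j$ inserted sites has weight $G_{ij}$. The system $w_G$ assigns the product of these weights.

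The Levenshtein and Tai systems are transitive.

### 3.2 Extension Matrices and Critical Constants

**Definition 1:** For $c\in\mathbb R$ and a partial injection $\sigma$ from $X$ to $Y$, let

$$
w^c_{XY}(\sigma)=\sum_{\tau\supseteq\sigma}c^{|\tau|-|\sigma|}\,w_{XY}(\tau).
$$

**Definition 2:** For $m\ge0$, the *extension matrix* $M^c_m$ is indexed by the pairs $(X,\mathbf u)$, where $\mathbf u$ is an $m$-tuple of distinct sites of $X$. Its entries are

$$
M^c_m\big((X,\mathbf u),(Y,\mathbf v)\big)=w^c_{XY}\big(\{(u_1,v_1),\dots,(u_m,v_m)\}\big).
$$

The *critical constant* $c^*(w)$ is the infimum of those $c$ for which all $M_m^c$ are positive definite, with $\inf\emptyset=\infty$.

**Lemma 1:** We have $c^*(w)>-\infty$. For $c\in\mathbb R$, all $M^c_m$ are positive definite if and only if $c\ge c^*(w)$.

**Proof.** Let $\sigma$ be the identity of a nonempty shape with one pair removed. The diagonal entry $w^c(\sigma)=w(\sigma)+c\,w(\mathrm{id})$ is negative for all sufficiently negative $c$. Hence $c^*(w)>-\infty$.

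The entries are polynomials in $c$, so the set of admissible $c$ is closed. The binomial theorem gives $(w^c)^d=w^{c+d}$, that is,

$$
M_m^{c+d}\big((X,\mathbf u),(Y,\mathbf v)\big)=\sum_{j\ge0}\frac{d^j}{j!}\sum_{\mathbf u',\mathbf v'}M^c_{m+j}\big((X,\mathbf u\mathbf u'),(Y,\mathbf v\mathbf v')\big),
$$

where $\mathbf u'$ and $\mathbf v'$ range over the $j$-tuples of distinct remaining sites. Thus, if $c$ is admissible, so is $c+d$ for every $d\ge0$. □

The proof of the next statement is essentially the argument of [4].

**Theorem 2:** An unweighted system $w$ is transitive if and only if $c^*(w)\le0$.

**Proof.** Since $w^0=w$, each $M^0_m$ is the $0/1$ matrix of a symmetric relation, and $w$ is transitive exactly when all these relations are. The matrix of a symmetric transitive relation is a direct sum of all-one blocks and a zero block, so it is positive definite.

Conversely, let $M$ be a positive definite $0/1$ matrix. Then $M_{ij}=1$ forces $M_{ii}=M_{jj}=1$. So $M_{ij}=M_{jl}=1$ and $M_{il}=0$ would give a principal $3\times3$ minor equal to $-1$. Lemma 1 completes the proof. □

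In an ordered system, $w^c(\sigma)=0$ unless $\sigma$ is increasing. In that case $M_m^c$ is a direct sum of $m!$ copies of its submatrix on increasing tuples, and only this submatrix needs to be examined.

### 3.3 Examples

(1) *Levenshtein and Tai systems.* Take the chains with one and two sites, and mark the last site of each. The corresponding submatrix of $M_1^c$ is $\left(\begin{smallmatrix}1&1\\1&1+c\end{smallmatrix}\right)$. With Theorem 2, this gives $c^*=0$.

(2) *A parity system.* Take three shapes, each with sites $[3]$. The traces from a shape to itself are the even permutations, and those between different shapes are the odd permutations. The matrix $M_3^c=M_3^0$ represents a non-transitive relation for every $c$, so $c^*=\infty$.

## 4. Alignment Kernels

### 4.1 Definitions and Main Theorems

**Definition 3:** For $\lambda>0$, the *alignment kernel* is

$$
K^\lambda(x,y)=\sum_\tau w_{XY}(\tau)\,e^{-\lambda\gamma(\tau)}.
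$$

For unweighted systems this is the kernel of [3], because alignment graphs correspond bijectively to traces ([3, Theorem 2]).

Define the *rescaled label kernel* $k$ and the kernel $K_w[k]$ by

$$
k(a,b)=e^{\lambda(\gamma(a,\bullet)+\gamma(\bullet,b)-\gamma(a,b))},\qquad
K_w[k](x,y)=\sum_\tau w(\tau)\prod_{(v,v')\in\tau}k(x_v,y_{v'}).
$$

As observed in [3], $K^\lambda(x,y)=g(x)g(y)K_w[k](x,y)$ with $g(x)=\prod_v e^{-\lambda\gamma(x_v,\bullet)}>0$. Hence $K^\lambda$ is positive definite exactly when $K_w[k]$ is.

We extend $k$ bilinearly to finitely supported vectors $\alpha\in\mathbb R^\Sigma$, and call $\sum_a\alpha(a)$ the *mass* of $\alpha$.

**Definition 4:** The *constant part* of $k$ is

$$
c(k)=\inf\{k(\alpha,\alpha):\alpha\text{ has mass }1\}\in[-\infty,\infty).
$$

The *positive rank* $r(k)$ is the supremum of the sizes of $k$-orthonormal families of vectors of mass $0$.

By scaling and continuity,

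$$
k-c\text{ is positive definite}\iff c\le c(k).\tag{1}
$$

If $\gamma$ is separating, with letters $a$ and $b$, then $k(a,a)+k(b,b)\ge2\sqrt{k(a,a)k(b,b)}>2k(a,b)$, so $r(k)\ge1$. If $e^{-\lambda\gamma}$ is strictly positive definite on an infinite alphabet, then $r(k)=\infty$. This covers real vector labels with the $\ell_1$ or $\ell_2$ cost.

**Definition 5:** For $n\ge1$, the matrix $N^c_n$ is indexed by the pairs $(X,f)$, where $f:X\to\{0,1,\dots,n\}$ is a coloring. Its entry at $((X,f),(Y,f'))$ is the sum of $w^c(\sigma)$ over the color-preserving bijections $\sigma$ from $\{f\ne0\}$ to $\{f'\ne0\}$.

**Theorem 3:** Let $w$ be a trace system, $\gamma$ a cost function and $\lambda>0$.

1. If $c(k)\ge c^*(w)$, then $K^\lambda$ is positive definite.
2. Suppose that $w$ is ordered and $\gamma$ is separating, or that $r(k)=\infty$. Then $K^\lambda$ is positive definite **if and only if** $c(k)\ge c^*(w)$.
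3. Suppose only that $r(k)\ge1$, as holds for every separating $\gamma$. Then $K^\lambda$ is positive definite if and only if $c(k)$ is finite and $N_n^{c(k)}$ is positive definite for every integer $1\le n\le r(k)$.

By (1), the condition $c(k)\ge c^*(w)$ says that $c^*(w)$ is finite and

$$
e^{-\lambda\gamma(a,b)}-c^*(w)\,e^{-\lambda\gamma(a,\bullet)}e^{-\lambda\gamma(\bullet,b)}
$$

is positive definite on $\Sigma$.

Theorem 1 is the case $c(k)\ge0\ge c^*(w)$ of Part 1. This includes domains that are not closed under relabeling, and traces that depend on labels: regard each given object as a shape of its own. The necessity statements do use all labelings of each shape.

The next two theorems evaluate the critical constant. The *degree* of a tree is the largest number of children of a vertex.

**Theorem 4:** For $\Delta\ge3$, let $\xi_\Delta$ be the largest zero of $P'_{\Delta-1}$, the derivative of the Legendre polynomial of degree $\Delta-1$. The less-constrained system on all ordered trees of degree at most $\Delta$ has critical constant

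$$
c_\Delta=\frac{2}{1-\xi_\Delta}.
$$

In particular, $c_3=2$, $c_4=(5+\sqrt5)/2$ and $c_5=(7+\sqrt{21})/2$. In general,

$$
\frac{\Delta+1}{2}\le c_\Delta\le\frac{(\Delta-2)(\Delta+1)}2 .
$$

Without a bound on the degree, the critical constant is $\infty$.

**Theorem 5:** Let $G$ be a gap rule.

1. If $\rho>0$ and $S=\sum_{i\ne j}G_{ij}\rho^{i+j}<1$, then $c^*(w_G)\le \dfrac{1}{\rho^2(1-S)}$. In particular, $c^*(w_G)<51$ whenever all $G_{ij}\le1$.
2. Let $\delta>0$, and let $G_{i0}=G_{0i}=\delta$ and $G_{ij}=0$ for $i,j\ge1$. Then

$$
c^*(w_G)=\begin{cases}\dfrac1{1-\delta},&\delta\le\frac45,\\[2ex]
\dfrac{\eta_+(\eta_+-1)^2}{\eta_+-2\delta},\quad \eta_+=\dfrac{3\delta+\sqrt{9\delta^2-4\delta}}2,&\delta\ge\frac45.\end{cases}
$$

In particular, $c^*(w_G)=(11+5\sqrt5)/2$ for $\delta=1$.

Part 2 concerns affine gaps with opening weight $\delta$ and no insertion next to a deletion. The case $\delta=1$ is the unweighted example of Sect. 1.

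### 4.2 Proof of Theorem 3

Writing each factor as $(k-c)+c$ and expanding gives

$$
K_w[k]=K_{w^c}[k-c].\tag{2}
$$

**Part 1.** Put $c=c(k)$, which is finite by Lemma 1. By (2),

$$
K_w[k](x,y)=\sum_{m\ge0}\frac1{m!}\sum_{\mathbf u,\mathbf v}M_m^c\big((X,\mathbf u),(Y,\mathbf v)\big)\prod_{i=1}^m(k-c)(x_{u_i},y_{v_i}).
$$

Every factor is positive definite by Lemma 1 and (1). Hence so is the sum.

The converse rests on the following lemma.

**Lemma 2:** Let $e_1,\dots,e_n$ be $k$-orthonormal vectors of mass $0$. Let $e_0$ have mass $1$ and be $k$-orthogonal to them, and put $c=k(e_0,e_0)$. If $K_w[k]$ is positive definite, then so is $N^c_n$.

**Proof.** Consider the finite formal combination of objects of shape $X$ given by

$$
\theta(X,f)=\sum_{x\in\Sigma^X}\Big(\prod_{v\in X}e_{f(v)}(x_v)\Big)\,x .
$$

In $K_w[k](\theta(X,f),\theta(Y,f'))$, the sum over labelings factorizes for each $\tau$. A matched pair $(v,v')$ contributes $k(e_{f(v)},e_{f'(v')})$, and an unmatched site contributes the mass of its vector.

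The term of $\tau$ therefore vanishes unless $\tau$ extends a color-preserving bijection $\sigma$ from $\{f\neq0\}$ to $\{f'\ne0\}$. If it does, the term equals $w(\tau)c^{|\tau|-|\sigma|}$. Hence $N_n^c$ is the Gram matrix of the combinations $\theta(X,f)$. □

**Part 3, necessity.** Fix $1\le n\le r(k)$ and $k$-orthonormal vectors $e_1,\dots,e_n$ of mass $0$. Choose vectors $\alpha_j$ of mass $1$ with $k(\alpha_j,\alpha_j)\to c(k)$, and put

$$
\alpha_j'=\alpha_j-\sum_{i=1}^nk(\alpha_j,e_i)e_i,\qquad c_j=k(\alpha_j',\alpha_j').
$$

The vector $\alpha_j'$ has mass $1$ and is $k$-orthogonal to the $e_i$. Also $c(k)\le c_j\le k(\alpha_j,\alpha_j)$, so $c_j\to c(k)$. By Lemma 2, every $N_n^{c_j}$ is positive definite.

Color one site of a nonempty shape with $0$ and the other sites with $1$. The corresponding diagonal entry of $N_n^{c}$ has the form $A_0+A_1c$ with $A_1\ge w(\mathrm{id})>0$. Hence the $c_j$ are bounded below, and $c(k)$ is finite. Passing to the limit shows that $N_n^{c(k)}$ is positive definite.

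**Part 3, sufficiency.** Put $c=c(k)$, and let $\phi$ be a feature map of the positive definite kernel $k-c$, extended linearly. The vectors of mass $0$ have an image $H_0$ of dimension $r(k)$, because $k$ and $k-c$ agree on them.

The infimum of $\|\phi(\alpha)\|$ over vectors of mass $1$ is $0$, and $\phi(a)-\phi(\alpha)\in H_0$ for each such $\alpha$. If $r(k)$ is finite, then $H_0$ is closed, so it contains every $\phi(a)$.

Whether or not $r(k)$ is finite, on any finite set of letters we can therefore write $(k-c)(a,b)=\sum_{i=1}^n\phi_i(a)\phi_i(b)$ with an integer $1\le n\le r(k)$. Put $\phi_0=1$. For objects with labels in this set, (2) gives

$$
K_w[k](x,y)=\sum_{f,f'}N_n^c\big((X,f),(Y,f')\big)\prod_{v\in X}\phi_{f(v)}(x_v)\prod_{v'\in Y}\phi_{f'(v')}(y_{v'}),
$$

which is positive definite.

**Part 2.** Sufficiency is Part 1. Suppose that $K^\lambda$ is positive definite, and apply Part 3 with $c=c(k)$.

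If $w$ is ordered, the submatrix of $M_m^c$ on increasing tuples is a principal submatrix of $N_1^c$. If $r(k)=\infty$, give $u_i$ the color $i$ and all other sites the color $0$. This exhibits $M_m^c$ as a principal submatrix of $N^c_{\max(m,1)}$. In both cases all $M_m^c$ are positive definite, so $c\ge c^*(w)$. □

### 4.3 Proof of Theorem 4

We split a tree trace into a pair of bracketings and a collection of string traces. Lemma 3 treats the strings, and Lemmas 4 and 5 treat the bracketings.

Let $B$ be the kernel $K_w[k]$ of the Levenshtein system, and put

$$
b_c(l,l')=\sum_{j\ge0}\binom lj\binom{l'}jc^j .
$$

**Lemma 3:** Let $c>1$.

1. The infimum of $\sum_{l,l'}\alpha_l\alpha_{l'}b_c(l,l')$ over finitely supported real sequences $(\alpha_l)_{l\ge1}$ with sum $1$ equals $c$.
2. If $k-c$ is positive definite, then $B$ is positive definite on all strings, and $B-c$ is positive definite on nonempty strings.

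**Proof.** Put $f(z)=\sum_{l\ge1}\alpha_lz^{l-1}$, so that $f(1)=1$. Let $\int$ denote the mean over the circle $|\zeta|=1$. On this circle, $|1+\sqrt c\,\zeta|=|\sqrt c+\zeta|$. By Parseval's identity,

$$
\sum_{l,l'}\alpha_l\alpha_{l'}b_c(l,l')=\int\big|(1+\sqrt c\,\zeta)f(1+\sqrt c\,\zeta)\big|^2=\int\big|(\sqrt c+\zeta)f(1+\sqrt c\,\zeta)\big|^2 .
$$

The last polynomial has constant term $\sqrt c$, so the value is at least $c$. If we choose $f$ by $f(1+\sqrt c\,\zeta)=\sum_{j=0}^{J-1}(-\zeta/\sqrt c)^j$, that polynomial is $\sqrt c\,(1-(-\zeta/\sqrt c)^J)$. The value is then $c(1+c^{-J})$, which proves Part 1.

For Part 2, the kernel $\prod_{i=1}^jk(a_i,b_i)-c^j$ on $\Sigma^j$ is positive definite, as expansion in $k-c$ shows. Summing over pairs of subsequences shows that $B(x,y)-b_c(|x|,|y|)$ is positive definite. The kernel $b_c$ is positive definite by its definition. By Part 1 and the argument for (1), $b_c-c$ is positive definite on the positive integers. □

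A *bracket* is an interval $I\subset[n]$ with $2\le|I|\le n-1$. Two brackets *cross* if they intersect and neither contains the other. Let $\mathcal L_n$ be the family of all sets of pairwise non-crossing brackets.

For $n\ge2$, a set $T\in\mathcal L_n$ forms an ordered tree under inclusion together with $[n]$ and the singletons. Let $d_T(I)$ be the number of children of $I\in T\cup\{[n]\}$. Let $\mathcal L_{n,\Delta}$ consist of those $T$ whose tree has degree at most $\Delta$. Adding a bracket cannot increase the degree. Define

$$
z_d(t)=\sum_{T\in\mathcal L_d}t^{|T|},\qquad \Gamma_c(T,T')=\mathbf 1[T\cup T'\in\mathcal L_n]\;c^{|T\cap T'|}.
$$

**Lemma 4:** For $c>0$ and $n\ge2$, the matrix $\Gamma_c$ on $\mathcal L_{n,\Delta}$ is congruent to the diagonal matrix with entries

$$
\mu(U)=c^{-|U|}\prod_{I\in U\cup\{[n]\}}z_{d_U(I)}(-1/c),\qquad U\in\mathcal L_{n,\Delta}.
$$

**Proof.** A set $V\in\mathcal L_n$ containing $U$ is obtained by independently bracketing the children of each $I\in U\cup\{[n]\}$. Hence, for every $U\in\mathcal L_n$, the displayed product equals

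$$
\mu(U)=\sum_{V\in\mathcal L_n,\;V\supseteq U}(-1)^{|V|-|U|}c^{-|V|}.
$$

This is Shearer's measure for the crossing relation. Since $\mathcal L_n$ is closed under taking subsets, inclusion–exclusion gives, for any set $A$ of brackets,

$$
\sum_{U\in\mathcal L_n,\;U\supseteq A}\mu(U)=\mathbf 1[A\in\mathcal L_n]\,c^{-|A|}.
$$

Taking $A=T\cup T'$ and putting $Z_{UT}=c^{|T|}\mathbf 1[T\subseteq U]$, we obtain

$$
\Gamma_c(T,T')=\sum_U\mu(U)Z_{UT}Z_{UT'} .
$$

For $T,T'\in\mathcal L_{n,\Delta}$, only $U\in\mathcal L_{n,\Delta}$ contribute. On this index set, $Z$ is triangular with nonzero diagonal. □

**Lemma 5:** If $c\ge c_\Delta$, then $z_d(-1/c)\ge0$ for $2\le d\le\Delta$. For all $c<c_\Delta$ sufficiently close to $c_\Delta$, we have $z_\Delta(-1/c)<0$. The two bounds on $c_\Delta$ in Theorem 4 hold.

**Proof.** The sets in $\mathcal L_d$ with $j$ brackets correspond to the dissections of a convex $(d+1)$-gon by $j$ non-crossing diagonals. By the Kirkman–Cayley formula ([21]), their number is $\frac1{j+1}\binom{d-2}{j}\binom{d+j}j$. Differentiating the standard expansion $P_{d-1}(1+2t)=\sum_i\binom{d-1}i\binom{d-1+i}it^i$ therefore gives

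$$
z_d(t)=\frac{2}{d(d-1)}\,P'_{d-1}(1+2t).
$$

The polynomials $P'_1,P_2',\dots$ are orthogonal on $[-1,1]$ for the weight $1-t^2$. Their zeros are thus simple, lie in $(-1,1)$, and interlace for consecutive degrees ([22, Sect. 3.3]). In particular, $\xi_d$ increases with $d$. For $c>0$, the inequality $1-2/c\ge\xi_\Delta$ is equivalent to $c\ge c_\Delta$. The first two claims follow.

Finally, $z_\Delta(t)=\prod_\xi\big(1+\frac{2t}{1-\xi}\big)$, where $\xi$ runs over the $\Delta-2$ zeros of $P'_{\Delta-1}$. The positive numbers $2/(1-\xi)$ sum to the linear coefficient $(\Delta-2)(\Delta+1)/2$. Their maximum $c_\Delta$ lies between their mean and their sum. □

**Decomposition of a trace.** Let $\mathbf u=(u_1,\dots,u_n)$, $n\geq 1$, be an antichain of $X$, listed from left to right. For a vertex $v$, let $I(v)$ be the set of $i$ such that $v$ equals $u_i$ or is an ancestor of $u_i$. The nonempty sets $I(v)$ are intervals, and any two are nested or disjoint.

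Let $T(\mathbf u)\in\mathcal L_n$ be the set of brackets among them. If $X$ has degree at most $\Delta$ and $n\ge2$, then $T(\mathbf u)\in\mathcal L_{n,\Delta}$. Indeed, the children of $I$ arise from distinct children of the lowest vertex $v$ with $I(v)=I$.

For a nonempty interval $I$, the vertices outside $\mathbf u$ with $I(v)=I$ form a chain. Let $x_I$ be the string of their labels, read downward. For a bracket $I$, this string is nonempty exactly when $I\in T(\mathbf u)$.

Let $\tau$ be a nonempty Tai trace. The matched vertices with no matched proper descendant form antichains $\mathbf u$ in $X$ and $\mathbf v$ in $Y$, with $\tau(u_i)=v_i$. Every matched vertex satisfies $I(\tau(v))=I(v)\neq\emptyset$. So the rest of $\tau$ consists of one increasing partial injection from $x_I$ to $y_I$ for each $I$.

Conversely, every such choice gives a Tai trace. For vertices with distinct nonempty intervals, ancestry is inclusion of the intervals, and the left-to-right order is the order of disjoint intervals.

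Moreover, $\tau$ has a twist exactly when some $I\in T(\mathbf u)$ crosses some $I'\in T(\mathbf v)$. Given a crossing, indices from $I\setminus I'$, $I\cap I'$ and $I'\setminus I$ give a twist. Given a twist, replace each of its three vertices by a member of $\mathbf u$ at or below it. Since the three vertices are incomparable, the same two ancestors still witness a twist. Their intervals are crossing brackets.

Writing $T=T(\mathbf u)$ and $T'=T(\mathbf v)$, we obtain for the less-constrained system

$$
K_w[k](x,y)=1+\sum_{n\ge1}\sum_{\mathbf u,\mathbf v}R\cdot\mathbf 1[T\cup T'\in\mathcal L_n]\prod_{I\in T\cap T'}B(x_I,y_I),\tag{3}
$$

where $\mathbf u,\mathbf v$ range over antichains of size $n$, and

$$
R=\prod_{i=1}^nk(x_{u_i},y_{v_i})\prod_{I\in\{\{1\},\dots,\{n\},[n]\}}B(x_I,y_I).
$$

**Upper bound.** Let $c=c_\Delta\ge2$, and suppose that $k-c$ is positive definite. Then $R$ is a positive definite kernel on the pairs $(x,\mathbf u)$. The factor following $R$ in (3) is $1$ for $n=1$. For $n\ge2$, it equals

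$$
\Gamma_c(T,T')\sum_{D\in\mathcal L_n}c^{-|D|}\,\mathbf 1[D\subseteq T]\,\mathbf 1[D\subseteq T']\prod_{I\in D}\big(B(x_I,y_I)-c\big).
$$

Here $\Gamma_c$ is positive definite by Lemmas 4 and 5. Each summand is positive definite by Lemma 3, because the strings occurring in it are nonempty. Hence $K_w[k]$ is positive definite.

For unit costs on two letters, $c(k)=(e^{2\lambda}+e^\lambda)/2$. Choose $\lambda>0$ so that this equals $c_\Delta$. Part 2 of Theorem 3 then gives $c^*(w)\le c_\Delta$.

**Lower bound.** Suppose that $c>1$ and that $M_\Delta^c$ is positive definite. For $T\in\mathcal L_\Delta$ and positive integers $(l_I)_{I\in T}$, take the tree of $T$ and replace each vertex $I\in T$ by a chain of $l_I$ vertices. This tree has degree at most $\Delta$. Mark its $\Delta$ leaves from left to right.

By the decomposition above, the entries of $M_\Delta^c$ between these marked trees are

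$$
(1+c)\,\mathbf 1[T\cup T'\in\mathcal L_\Delta]\prod_{I\in T\cap T'}b_c(l_I,l_I'),
$$

where $1+c$ comes from the roots.

Let $(\alpha_l)_{l\ge1}$ be finitely supported with sum $1$. For each $T$, combine its trees with coefficients $\prod_{I\in T}\alpha_{l_I}$. The Gram matrix of these combinations is $(1+c)\Gamma_{c'}$, where $c'=\sum_{l,l'}\alpha_l\alpha_{l'}b_c(l,l')$.

By Lemma 3 we can let $c'\to c$, so $\Gamma_c$ is positive definite on $\mathcal L_\Delta=\mathcal L_{\Delta,\Delta}$. Lemma 4 gives $z_\Delta(-1/c)=\mu(\emptyset)\ge0$. By Lemma 5, this fails for $c$ just below $c_\Delta$. Lemma 1 now gives $c^*(w)\ge c_\Delta$.

For trees of unrestricted degree, the critical constant is at least $c_\Delta\ge(\Delta+1)/2$ for every $\Delta$, and so it is infinite. □

### 4.4 Proof of Theorem 5

Call a real formal power series in $s,t$ *positive definite* if its coefficient matrix is. Equivalently, each of its square truncations is a finite sum of terms $f(s)f(t)$. This property is preserved by sums, products and coefficientwise limits. It is also preserved by substituting $f(s),f(t)$ for $s,t$, where $f$ is a real series with $f(0)=0$.

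Put $p=st$ and $G(s,t)=\sum G_{ij}s^it^j$. Adding $l$ matches inside a gap splits it into $l+1$ gaps. Hence, for increasing $\sigma$, the number $w_G^c(\sigma)$ is the product over the gaps of $\sigma$ of the corresponding coefficients of

$$
G^c=\sum_{l\ge0}(cp)^lG^{l+1}=\frac{G}{1-cp\,G}.
$$

A string shape with $m$ marked sites is determined by its $m+1$ gap lengths. So $M_m^c$, on increasing tuples, is the $(m+1)$-fold tensor power of the coefficient matrix of $G^c$. Therefore

$$
c\ge c^*(w_G)\iff G^c\text{ is positive definite}.\tag{4}
$$

For $c>0$, this is equivalent to positive definiteness of $1/(1-cpG)=1+cp\,G^c$.

**Part 1.** Let $c=1/(\rho^2(1-S))$. For $i>j$ and $d=i-j$,

$$
s^it^j+s^jt^i=\rho^{-d}p^j(\rho^d+s^d)(\rho^d+t^d)-\rho^dp^j-\rho^{-d}p^i .
$$

Hence $G=1+H-h(p)$, where $H$ is positive definite and

$$
h(p)=\sum_{i\ne j}G_{ij}\rho^{\,i-j}p^j=\sum_{j\ge0}h_jp^j,\qquad h_j\ge0,\qquad h(\rho^2)=S .
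$$

Put $E=1-cp+cp\,h(p)$ and $1/E=\sum_na_np^n$, so that $a_0=1$. We claim that $a_{n+1}\ge\rho^{-2}a_n>0$ for all $n$. If this holds for all smaller indices, then $a_{n-j}\le\rho^{2j}a_n$, and

$$
a_{n+1}=c\Big(a_n-\sum_{j=0}^nh_ja_{n-j}\Big)\ge c(1-S)a_n=\rho^{-2}a_n .
$$

This proves the claim, so $1/E$ is positive definite. Then so is

$$
\frac1{1-cpG}=\frac1{E-cpH}=\sum_{n\ge0}\frac{(cpH)^n}{E^{n+1}} ,
$$

and (4) gives $c^*(w_G)\le c$.

If all $G_{ij}\le1$ and $\rho<1$, then $S\le2\rho/((1-\rho)^2(1+\rho))$. Taking $\rho=2/9$ gives $S\le324/539$, and so $c^*(w_G)\le43659/860<51$.

**Part 2.** Make the invertible substitution $u=s/(1-s)$, $v=t/(1-t)$. Then $G=1+\delta(u+v)$. Put

$$
Q=(1+u)(1+v)-c\,uv\,(1+\delta(u+v)),\qquad F=\frac{1+\delta(u+v)}{Q}.
$$

We have $G^c=(1+u)(1+v)F$ and $1/(1-cpG)=(1+u)(1+v)/Q$. For $c>0$, it follows from (4) that $c\ge c^*(w_G)$ is equivalent to positive definiteness of $F$, and also to that of $1/Q$.

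For $\eta>2\delta$, let $\psi(\eta)=\eta(\eta-1)^2/(\eta-2\delta)$. If $\delta<1$, then $\psi(2)=1/(1-\delta)$.

If $\delta\ge4/5$, then $\psi'(\eta)$ has the sign of $\eta^2-3\delta\eta+\delta$. This quadratic is negative at $2\delta$ and nonpositive at $2$, and its larger root is $\eta_+$. Thus $\psi$ attains its minimum over $(2\delta,\infty)$ at $\eta_+$, and $\eta_+\ge2$.

*Upper bound.* It suffices to prove $c^*(w_G)\le\psi(\eta)$ whenever $\eta\ge2$ and $\eta>2\delta$. Put $c=\psi(\eta)$ and $\kappa=1-2/\eta\ge0$. Comparing the coefficients of $1$, $u+v$, $uv$ and $uv(u+v)$ gives $Q=L_1L_2-L_3$, where

$$
L_1=1+\frac\eta2(u+v),\qquad L_2=1+\kappa-\frac{2c\delta}\eta\,uv,\qquad L_3=\kappa(1+\eta u)(1+\eta v).
$$

Each of $L_1,L_2$ has the form $f(u)f(v)-\beta uv$ with $f(0)\neq0$ and $\beta\ge0$. By the geometric series, $1/L_1$ and $1/L_2$ are positive definite. So is $L_3$.

At the origin, $L_3/(L_1L_2)=\kappa/(1+\kappa)<1$. Hence the series

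$$
\frac1Q=\sum_{n\ge0}\frac{L_3^n}{(L_1L_2)^{n+1}}
$$

converges uniformly on a complex neighborhood of the origin, and therefore coefficientwise. Thus $1/Q$ is positive definite.

*Lower bound.* Let $c>0$ be smaller than the claimed value. We construct a path in $\mathbb C$ from $0$ to a point with $\operatorname{Re}z<-1/(2\delta)$, along which $Q(z,\bar z)>0$. At its endpoint $F(z,\bar z)<0$. By Lemma 6 in Appendix A, $F$ is then not positive definite.

If $\delta\ge4/5$, we use the negative real axis. For $z=-1/\eta$,

$$
Q(z,z)=\eta^{-3}\big(\eta(\eta-1)^2-c(\eta-2\delta)\big).
$$

This is positive for $\eta>2\delta$ because $c<\min\psi$. It is also positive at $\eta=2\delta$, and hence slightly below that value.

If $\delta<4/5$, then $c(1-\delta)<1$ and $c\delta<4$. We write

$$
Q(z,\bar z)=(1-c\delta|z|^2)(1+2\operatorname{Re}z)+(1-c(1-\delta))|z|^2 .
$$

Go from $0$ to $-1/2$ along the real axis. Then go up the line $\operatorname{Re}z=-1/2$ until $c\delta|z|^2\ge1$. Finally, go horizontally to the left as far as needed. The first term is nonnegative on all three segments, the second is positive for $z\ne0$, and $Q(0,0)=1$. This gives the required path.

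For $\delta=1$, we have $\eta_+=\varphi^2$ with $\varphi=(1+\sqrt5)/2$. Then $\psi(\eta_+)=\varphi^5=(11+5\sqrt5)/2$. □

### 4.5 Examples

Consider unit costs on $q\ge2$ letters. Then $k(a,b)=e^\lambda+(e^{2\lambda}-e^\lambda)\mathbf 1[a=b]$, so

$$
c(k)=e^\lambda+\frac{e^{2\lambda}-e^\lambda}{q}.
$$

(1) *Strings.* With $q=4$ and no insertion next to a deletion, $K^\lambda$ is positive definite on all strings exactly when $e^{2\lambda}+3e^\lambda\ge22+10\sqrt5$. The threshold is $\lambda\approx1.673$.

For any alphabet, $\lambda\ge\log51$ suffices for every gap rule with weights at most $1$. This allows any additional symmetric penalty in $[0,\infty]$ that depends on the two lengths of a nonempty gap.

(2) *Trees.* The less-constrained kernel is positive definite on all trees of degree at most $\Delta$ whenever $e^\lambda\ge c_\Delta$, for any alphabet. For instance, $\lambda\geq\log2$ suffices for degree $3$, and $\lambda\ge2\log\Delta$ always suffices. On trees of unrestricted degree, it is not positive definite for any separating cost and any $\lambda$.

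Section 4.4 of [3] reports an indefinite Gram matrix on three trees with unit costs and two letters. We have not reproduced that computation and do not use it. By Theorems 3 and 4, such a matrix requires degree at least $4$ or $e^\lambda<(\sqrt{17}-1)/2$.

(3) *The hypotheses of Part 2 of Theorem 3 cannot be dropped.* Take the parity system of Sect. 3.3 with $q=2$. Every labeling of three sites is fixed by a transposition, so the sums over even and odd permutations agree. Thus $K_w[k](x,y)$ is half the permanent of $(k(x_i,y_j))$, which is a positive definite kernel although $c^*(w)=\infty$. Unordered systems over finite alphabets are decided by Part 3.

### 4.6 Computational Complexity

Once $c^*(w)$ is known, the criterion of Part 2 of Theorem 3 on an alphabet of $q$ letters is a test of the single $q\times q$ matrix $k-c^*(w)$.

With unit costs, the less-constrained kernel is the partition function of tree alignments, counted by their sets of matches. The dynamic program of Chauve, Courtiel and Ponty ([23]) evaluates it in $O(|x||y|(|x|+|y|)^2)$ operations.

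## 5. Conclusions

We have characterized the positive definite alignment kernels for every trace system and every separating cost function. The cost and the parameter matter only through the constant part and the positive rank of the label kernel. For ordered structures, the constant part alone decides, by comparison with the critical constant of the traces.

Transitivity means that the critical constant is at most zero. Tree alignment in bounded degree, and string alignment without adjacent insertions and deletions, have positive but finite critical constants, which we have computed exactly. Both therefore give positive definite kernels that Theorem 1 cannot certify. We do not have a general procedure for computing the critical constant of an infinite system, and we do not claim that the bound $51$ is optimal.

## Appendix A: Continuation of Positive Definiteness

The following is a special case of a principle that goes back to Calabi ([20]).

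**Lemma 6:** Let $F=A/Q$, where $A$ and $Q$ are real symmetric polynomials in two variables. Suppose that $Q(z,\bar z)\ne0$ along a path in $\mathbb C$ starting at $0$, and that the Taylor coefficient matrix of $F$ at $(0,0)$ is positive definite. Then $F(z,\bar z)\ge0$ along the path.

**Proof.** By compactness, there is $\varepsilon>0$ such that $Q(a,\bar b)\neq0$ whenever $a$ and $b$ lie in the open disc $D_z$ of radius $\varepsilon$ around a point $z$ of the path. For such $a$ and $b$, the Taylor expansion

$$
F(a,\bar b)=\sum_{i,j}F_{ij}(z)\,(a-z)^i\,\overline{(b-z)}^{\,j}
$$

converges.

Suppose that the Hermitian matrix $(F_{ij}(z))$ is positive definite. Then $F(a,\bar b)$ is a positive definite kernel on $D_z$. Derivatives are limits of finite linear combinations of values, so $(F_{ij}(z'))$ is positive definite for every $z'\in D_z$.

Every point of the path is reached from $0$ in finitely many such steps. Hence $F(z,\bar z)=F_{00}(z)\ge0$ along the path. □
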